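\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Conservation Laws for Monotone Averages \\ of Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euclidean average of positive definite (PD) matrices conserves a trace shared by all the observations, and the log-Euclidean and canonical geometric averages conserve a shared determinant. This article shows that, for matrices of size $p\ge3$, an average that is monotone in the Loewner order can conserve little else. Neither equivariance nor continuity of the average is assumed. If a monotone average of two matrices conserves a smooth function with PD gradient, then each level set of that function is locally a level set of the trace or of the determinant, after a possibly complex fractional linear change of variable. The conserved functions of the form $\tr g(X)$, with $g$ smooth, are listed completely. Conservation also identifies the average. A monotone average that conserves the trace is the Euclidean average. One that conserves the determinant is the canonical geometric (Karcher) average for two matrices, and for any number of matrices if pooling two samples with the same average leaves that average unchanged. The last statement fails for $p=2$. Finally, no monotone average of two $3\times3$ matrices conserves fractional anisotropy.
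\end{abstract}

%========================================================================
\section{Introduction}

A sample of positive definite (PD) matrices can be averaged in many ways. \citet{S} developed confidence regions for the three most common choices, the Euclidean, log-Euclidean and canonical geometric averages. He found that on a diffusion tensor imaging (DTI) data set their differences were mostly within sampling error. The three averages estimate different population quantities, however, so the question of which to use returns as samples grow.

Much of the debate on this question concerns what an average should conserve. The Euclidean average of different tensors with the same determinant has a larger determinant. This is the swelling effect, and avoiding it is a principal argument for the geometric averages \citep{Ar}. \citet{PSB} argue in turn for the Euclidean average, which conserves the trace. Further candidates are compared by \citet{DKZ}. Two questions lie behind these comparisons. Which quantities can be conserved by a reasonable average? And once a quantity is chosen, how much freedom is left in choosing the average?

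We study both questions under one substantive requirement, monotonicity in the Loewner order. In DTI it says that if no subject's diffusivity decreases in any direction, then the diffusivity of the average does not decrease in any direction. The average need not come from a metric, be continuous, or be equivariant under rotations or changes of scale. For scalars, monotonicity restricts an average very little. For $p\times p$ matrices with $p\ge3$, its combination with a conservation law is rigid.

The main result answers the first question at the level of individual level sets. Let $s$ be any smooth function with PD gradient that is conserved by a monotone average of two matrices. Then every level set of $s$ has locally one of three normal forms, and all three occur (Theorem \ref{thm:level}). The first is a level set of the trace and the other two are level sets of the determinant, in real or complex fractional linear coordinates. For the functions $\tr g(X)$ with $g$ smooth, we obtain a necessary and sufficient condition (Theorem \ref{thm:sums}). It shows, for example, that a power sum $\tr X^r$ with $r\ne0$ can be conserved only for $r=\pm1$.

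For the second question, we show that when $p\ge3$ each of the three common averages is singled out by an order and a conserved quantity (Theorems \ref{thm:flat} and \ref{thm:canonical}). The canonical geometric average of more than two matrices needs one further condition, stability under pooling, which every uniquely defined Fr\'echet average satisfies. Thus, among the uniquely defined Fr\'echet averages of all distances, exactly one is monotone and conserves the determinant.

There is a large axiomatic literature on matrix means. \citet{KA} classified the monotone means of two operators under a transformer inequality, which implies equivariance under congruences, and a continuity condition. \citet{Na} gives a multivariate extension, assuming also compatibility with direct sums. \citet{ALM} proposed ten axioms for a geometric mean of several matrices, including monotonicity, congruence equivariance and an exact formula for the determinant. These do not determine the mean \citep{BMP}. \citet{LP} characterized the canonical geometric average by congruence equivariance, self-duality and an implication involving $\sum_i\log X_i$. Other characterizations of means of two operators are due to \citet{Mo} and \citet{FMVW}; the latter use direct sums and tensor products, and so involve all dimensions at once. Here the dimension is fixed and no formula for the conserved quantity of a general sample is imposed. Equivariance, where it holds, is a conclusion.

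Two ingredients have antecedents elsewhere. The use of a third coordinate to force additivity resembles the characterization of linear opinion pools by \citet{Mc}. The integration of equation \eqref{eq:pde} below follows the classical proof that umbilical hypersurfaces are planes or spheres. Related second-order conditions, which characterize Monge--Amp\`ere equations as hypersurfaces of symmetric matrices, are studied by \citet{FHK}. The step that makes this geometry available is Proposition \ref{prop:pde}, which extracts a differential equation from order inequalities for a possibly discontinuous average.

Section \ref{sec:defs} gives the definitions. Section \ref{sec:conserved} treats the conserved quantities and Section \ref{sec:unique} the averages that they determine. Section \ref{sec:DTI} specializes to DTI, and Section \ref{sec:disc} is a discussion. Auxiliary facts are collected in Appendix \ref{sec:aux}, and the proofs in Appendix \ref{sec:proofs}.

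%========================================================================
\section{Monotone averages of PD matrices}
\label{sec:defs}

\subsection{Monotonicity, conservation and pooling}

Let $\Sym(p)$ and $\Sym^+(p)$ denote the real symmetric and the PD matrices of size $p\times p$. We write $X\le Y$ if $Y-X$ is positive semidefinite, and $X<Y$ if it is PD. A prime denotes transposition, a dot denotes differentiation, $\|\cdot\|$ is the operator norm, and smooth means $C^\infty$.

\begin{defn}
An {\em average} of $n$ matrices is a map $T:\Sym^+(p)^n\to\Sym^+(p)$ that does not depend on the order of its arguments and satisfies $T(X,\dots,X)=X$. It is {\em monotone} if
\[
X_i\le \tilde X_i \text{ for all } i \quad\Longrightarrow\quad T(X_1,\dots,X_n)\le T(\tilde X_1,\dots,\tilde X_n).
\]
It {\em conserves} a function $s:\Sym^+(p)\to\R$ if
\[
s(X_1)=\dots=s(X_n)=c\quad\Longrightarrow\quad s\big(T(X_1,\dots,X_n)\big)=c.
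\]
\end{defn}

Conservation says nothing about samples on which $s$ varies. In particular, conserving the determinant asks less than the identity $\det T=\prod_i(\det X_i)^{1/n}$.

\begin{defn}
An average defined for all $n$ is {\em stable under pooling} if, whenever two samples both have average $M$, their concatenation has average $M$.
\end{defn}

This is the sample version of the convex level set property of \citet{Gn}. It holds whenever $T$ is the unique minimizer of a criterion $\sum_iL(M,X_i)$, since a common minimizer of two criteria minimizes their sum.

\subsection{The three common averages}

The Euclidean average is $\bar X=n^{-1}\sum_iX_i$, and the log-Euclidean average is $\exp(n^{-1}\sum_i\log X_i)$. The canonical geometric average, or Karcher mean, is the unique PD solution $\mathring X$ of
\begin{equation}
\label{eq:karcher}
\sum_{i=1}^n\log\big(\mathring X^{-1/2}X_i\mathring X^{-1/2}\big)=0.
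\end{equation}
It is equivariant under the congruences $X\mapsto CXC'$, $C\in GL(p)$ \citep{Moa,S}.

All three are stable under pooling. The Euclidean average is monotone and conserves the trace. The other two conserve the determinant, because $\tr\log X=\log\det X$. The canonical geometric average is monotone by a theorem of \citet{LL}.

\subsection{Fractional linear changes of variable}
\label{sec:transfer}

Let $0\le a<b$, and let $\chi(x)$ be one of
\[
x+a,\qquad -\frac1{x+a},\qquad \frac{x+a}{x+b}=1-\frac{b-a}{x+b}.
\]
Since inversion reverses the order of PD matrices, $X\mapsto\chi(X)$ is an order isomorphism of $\Sym^+(p)$ onto the symmetric matrices with spectrum in an open interval. A monotone average of such matrices has its spectrum in the same interval. Averaging the $\chi(X_i)$ and applying $\chi^{-1}$ therefore gives a new monotone average.

Using the Euclidean average with the second choice of $\chi$ gives the resolvent average of \citet{BMW}, which conserves $\tr(X+aI)^{-1}$. Using the canonical geometric average with the other two choices gives averages that conserve $\det(X+aI)$ and $\det(X+aI)/\det(X+bI)$. All of these are stable under pooling.

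%========================================================================
\section{The quantities that a monotone average can conserve}
\label{sec:conserved}

The restrictions in this section use only samples of size two, so they apply to every average that is defined for all sample sizes.

\subsection{General measures of size}

For a smooth function $s$, define the gradient $G=\nabla s(X)\in\Sym(p)$ by $Ds(X)(Z)=\tr(GZ)$. The gradient is PD when $s$ increases at a positive rate in every nonzero positive semidefinite direction, as one expects of a measure of size. The following result is the key to the classification.

\begin{prop}
\label{prop:pde}
Let $p\ge3$, and let $s$ be a smooth function conserved by a monotone average of two matrices. Let $\Omega$ be the open set on which $G=\nabla s$ is PD. For each $X\in\Omega$ there is a unique $A=A(X)\in\Sym(p)$ such that
\begin{equation}
\label{eq:pde}
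D^2s(X)(Z,Z)=2\tr(AZGZ)\qquad\text{for all $Z\in\Sym(p)$ with }\tr(GZ)=0.
\end{equation}
The map $A$ is smooth on $\Omega$, and $A(X)\le A(\tilde X)$ whenever $X\le\tilde X$ in $\Omega$.
\end{prop}

Equation \eqref{eq:pde} is overdetermined. For $p=3$, its left side is a quadratic form with 15 coefficients, while $A$ has 6. It can be integrated explicitly along each level set.

\begin{thm}
\label{thm:level}
Let $p\ge3$, let $s$ be a smooth function conserved by a monotone average of two matrices, and suppose that $\nabla s(X_0)$ is PD. Then there are $A_0\in\Sym(p)$ and $C\in\Sym^+(p)$ such that, in the variable
\[
W=CZ(I-A_0Z)^{-1}C\in\Sym(p),\qquad Z=X-X_0,
\]
the level set $\{X:s(X)=s(X_0)\}$ is given near $X_0$ by one of the equations
\[
\text{\rm(i) }\tr W=0,\qquad
\text{\rm(ii) }\frac{\det(I+W)}{\det(I-W)}=1,\qquad
\text{\rm(iii) }\frac{\det(I+{\rm i}W)}{\det(I-{\rm i}W)}=1.
\]
Each of the three forms occurs for some such $s$ whose gradient is PD everywhere.
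\end{thm}

Forms (ii) and (iii) say that a fractional linear function of $X$ has determinant one. No rotational invariance of $s$ is required. The proofs of both results are in Appendix \ref{sec:proofs}.

\subsection{Sums over the eigenvalues}

Many summaries of a PD matrix are one-to-one functions of a sum $\tr g(X)=\sum_jg(\lambda_j)$ over its eigenvalues. For these, the examples of Section \ref{sec:defs} are the only ones. The function $g$ is not assumed to be monotone.

\begin{thm}
\label{thm:sums}
Let $p\ge3$ and let $g:(0,\infty)\to\R$ be smooth and nonconstant. A monotone average of two matrices that conserves $\tr g(X)$ exists if and only if, up to an additive constant and a nonzero factor, $g(x)$ is one of
\begin{equation}
\label{eq:list}
x,\qquad \frac1{x+a},\qquad \log(x+a),\qquad \log\frac{x+a}{x+b}\qquad(0\le a<b).
\end{equation}
In these cases such an average exists for all sample sizes and can be chosen stable under pooling.
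\end{thm}

Thus the Frobenius norm, the entropy $-\tr(X\log X)$ and $\tr X^{1/2}$ cannot be conserved. In the family $\tr X^r$, with $\log\det X$ in place of $r=0$, only $r=1,0,-1$ remain. They correspond to the arithmetic, geometric and harmonic means.

%========================================================================
\section{The averages determined by a conserved quantity}
\label{sec:unique}

\subsection{The Euclidean and log-Euclidean averages}

Call an average {\em log-monotone} if it is monotone for the order defined by $\log X\le\log\tilde X$.

\begin{thm}
\label{thm:flat}
Let $p\ge3$, fix $n$, and let $T$ be an average of $n$ matrices.
\begin{enumerate}
\item $T$ is monotone and conserves the trace if and only if it is the Euclidean average.
\item $T$ is log-monotone and conserves the determinant if and only if it is the log-Euclidean average.
\end{enumerate}
\end{thm}

If $T$ is a monotone average, so is its dual
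\begin{equation}
\label{eq:dual}
T^*(X_1,\dots,X_n)=T(X_1^{-1},\dots,X_n^{-1})^{-1}.
\end{equation}
Hence, for $p\ge3$, the harmonic average $\bar H=(n^{-1}\sum_iX_i^{-1})^{-1}$ is the only monotone average that conserves $\tr X^{-1}$.

\subsection{The canonical geometric average}

\begin{thm}
\label{thm:canonical}
Let $p\ge3$, and let $T$ be a monotone average that conserves the determinant.
\begin{enumerate}
\item $T$ equals the canonical geometric average on every sample that can be diagonalized by a single congruence. This includes every sample of size two.
\item If $T$ is defined, monotone and determinant conserving for all sample sizes, and is stable under pooling, then it equals the canonical geometric average on every sample.
\end{enumerate}
\end{thm}

None of the three properties in the second part can be dropped. The log-Euclidean average has all but monotonicity, and the Euclidean average has all but conservation. The means of \citet{ALM} and \citet{BMP} are two different monotone averages that conserve the determinant.

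The condition $p\ge3$ is also needed. Let $T$ be the canonical geometric average of the two matrices $\bar X$ and $\bar H$, as used for DTI by \citet{WV}. It is monotone, being a composition of monotone averages. It is the unique PD solution of $T(\sum_iX_i^{-1})T=\sum_iX_i$, so it is stable under pooling. For $p=2$ the adjugate is a linear map. Hence, if $\det X_i=c$ for all $i$, then $\bar H^{-1}={\rm adj}(\bar X)/c$ and
\[
\det T=(\det\bar X\det\bar H)^{1/2}=c.
\]
Yet on the sample $I,I,8I$ this average equals $\sqrt{80/17}\,I$, while $\mathring X=2I$.

%========================================================================
\section{The scalar summaries of DTI}
\label{sec:DTI}

Diffusion tensors have $p=3$, the smallest dimension covered by the results above. Three standard summaries of a tensor are its mean diffusivity $\tr X/3$, the volume of its ellipsoid, which is proportional to $(\det X)^{1/2}$, and its fractional anisotropy (FA), given by
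\[
{\rm FA}(X)^2=\frac32-\frac{(\tr X)^2}{2\tr X^2}.
\]
The first two are covered by Theorems \ref{thm:flat} and \ref{thm:canonical}. FA is not a measure of size and needs a separate argument.

\begin{prop}
\label{prop:FA}
No monotone average of two $3\times3$ PD matrices conserves FA.
\end{prop}

For averages of diffusion tensors that are monotone and stable under pooling, the options are therefore as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Conserved summary & Possible averages\\
\hline
Mean diffusivity & Euclidean only\\
Volume & Canonical geometric only\\
Frobenius norm & None\\
Fractional anisotropy & None\\
\hline
\end{tabular}
\end{center}

%========================================================================
\section{Discussion}
\label{sec:disc}

\subsection{The choice of average}

For $p\ge3$, an analyst who requires monotonicity and stability under pooling has chosen the average upon choosing between the trace and the determinant. No new metric can supply an alternative. If the determinant is chosen, the relevant large-sample theory is that of the Type II lognormal distribution of \citet{S}. The log-Euclidean average, and with it the Type I distribution, is what results when monotonicity is imposed on the logarithms instead. These statements are structural. They do not say which average is most accurate under a given noise model.

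\subsection{Remaining questions}

Theorem \ref{thm:level} describes each level set separately, and its parameters may change from one level to the next. The monotonicity of $A$ in Proposition \ref{prop:pde} restricts how they change, but we have an exact existence criterion only for the functions in Theorem \ref{thm:sums}. We also do not claim that the conserving average is unique for the entries of \eqref{eq:list} other than $x$, $\log x$ and $1/x$.

%========================================================================
\appendix
\section{Auxiliary definitions and results}
\label{sec:aux}

\subsection{The Loewner order}

If $T$ is a monotone average and $L\le X_i\le U$ for all $i$, with $L$ and $U$ in its domain, then $L\le T\le U$. We often combine this with
\begin{equation}
\label{eq:squeeze}
L\le X\le U\ \text{ and }\ Lu=Uu\quad\Longrightarrow\quad Xu=Lu,
\end{equation}
which holds because $X-L\ge0$ and $u'(X-L)u=0$. Also, for strictly increasing $g$,
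\begin{equation}
\label{eq:strict}
L\le U\ \text{ and }\ \tr g(L)=\tr g(U)\quad\Longrightarrow\quad L=U.
\end{equation}
Indeed, the ordered eigenvalues of $L$ are at most those of $U$, so they are equal, and $\tr(U-L)=0$.

\subsection{Derivatives of matrix functions}
\label{sec:deriv}

For a smooth scalar function $f$, let $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=\dot f(x)$. At $X=\Diag(x_1,\dots,x_p)$, the derivative of $f(X)$ in the direction $Z$ has entries $f[x_j,x_k]Z_{jk}$ \citep[Ch.~V]{Bh}. The function $s(X)=\tr g(X)$ is smooth when $g$ is, with gradient $\dot g(X)$. Therefore, at such a diagonal $X$,
\begin{equation}
\label{eq:hess}
D^2s(X)(Z,Z)=\sum_{j,k}\dot g[x_j,x_k]\,Z_{jk}^2.
\end{equation}

\subsection{An algebraic lemma}

\begin{lem}
\label{lem:alg}
Let $p\ge3$, and let $Q$ be a linear map from the traceless matrices in $\Sym(p)$ to $\Sym(p)$. Suppose that
\begin{equation}
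\label{eq:alg}
Q(S_1)S_2+S_2Q(S_1)-Q(S_2)S_1-S_1Q(S_2)
\end{equation}
is a multiple of $I$ for all traceless $S_1,S_2$. Then $Q(S)=\kappa S$ for some $\kappa\in\R$.
\end{lem}

\begin{proof}
Extend $Q$ linearly to complex symmetric traceless matrices; the hypothesis persists. Call a nonzero $\xi\in\C^p$ isotropic if $\xi'\xi=0$, without complex conjugation. A quadratic form that vanishes on all isotropic vectors is a multiple of $x'x$. Consequently the matrices $\xi\xi'$ with $\xi$ isotropic span the traceless matrices. Also, since $p\ge3$, the isotropic vectors are not contained in a union of two hyperplanes.

Take isotropic $\xi,\zeta$ with $\xi'\zeta\ne0$, and put $a=Q(\xi\xi')\zeta$ and $b=Q(\zeta\zeta')\xi$. With $S_1=\xi\xi'$ and $S_2=\zeta\zeta'$, the hypothesis gives
\[
(a'x)(\zeta'x)-(b'x)(\xi'x)=\lambda\,x'x\qquad(x\in\C^p)
\]
for some $\lambda$. The form $x'x$ is nondegenerate on the plane spanned by $\xi$ and $\zeta$, so some $x$ orthogonal to that plane has $x'x\ne0$. Hence $\lambda=0$. Unique factorization then gives $a=k\xi$ and $b=k\zeta$ for one scalar $k$.

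For fixed $\xi$, the admissible $\zeta$ span $\C^p$. So the symmetric matrix $Q(\xi\xi')$ has range in $\C\xi$, and equals $\kappa(\xi)\xi\xi'$ for a scalar $\kappa(\xi)$. Then $\kappa(\xi)=k/(\xi'\zeta)=\kappa(\zeta)$. Any two isotropic vectors admit a common $\zeta$, so $\kappa$ is constant. It is real because $Q$ is.
\end{proof}

%========================================================================
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:pde}}

\subsubsection{Consequences of monotonicity}

Write
\[
\Delta(B,Z)=T(B+Z,B-Z)-B=\Delta(B,-Z).
\]
The relations below are stated for arguments of $T$ that are PD, as they will be when we apply them. If $-H\le Z-\tilde Z\le H$, then $B\pm Z\le B+H\pm\tilde Z$, so
\begin{equation}
\label{eq:basic}
\Delta(B,Z)\le\Delta(B+H,\tilde Z)+H.
\end{equation}
Since $\Delta(\cdot,0)=0$, the bounds $-H\le Z\le H$ imply $-H\le\Delta(B,Z)\le H$. In particular, for a vector $v\ne0$,
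\[
\Delta(B,vv')=\theta(B,v)\,vv'
\]
for a scalar $\theta(B,v)$. We need three properties of $\theta$.

First,
\begin{equation}
\label{eq:mono}
\theta(B,v)\le\theta(\tilde B,v)\qquad\text{if }B<\tilde B.
\end{equation}
To see this, let $y$ be a vector not parallel to $v$, and choose $u\perp y$ with $u'v\ne0$. Evaluating the quadratic forms in \eqref{eq:basic} at $u$, with $Z=\tilde Z=vv'$ and $H=yy'$, gives $\theta(B,v)\le\theta(B+yy',v)$. Every PD matrix is a sum of $p$ such matrices $yy'$.

Second, $v$ can be changed at a quadratic cost. For $0<\eta\le1/2$,
\begin{equation}
\label{eq:move}
\theta(B,v)\le\theta(\tilde B,w)+2\eta^2\qquad\text{if }|w-v|\le\eta|v|\text{ and }\tilde B>B+4|v|^2I.
\end{equation}
Choose $z$ within distance $\eta|v|$ of both $v$ and $w$, and parallel to neither. With $m=(z+v)/2$ and $y=z-v$,
\[
\pm(zz'-vv')=\pm(my'+ym')\le H:=\eta^2mm'+\eta^{-2}yy'\le2|v|^2I.
\]
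Take $u\perp y$ with $u'v\ne0$. Then $u'z=u'm=u'v$, and \eqref{eq:basic} gives $\theta(B,v)\le\theta(B+H,z)+\eta^2$. Repeating the step from $z$ to $w$ and using \eqref{eq:mono} proves \eqref{eq:move}.

Third, $\theta$ controls general pairs. If $Zu=\pm vv'u$ and $\rho>\|Z\|+|v|^2$, then
\begin{equation}
\label{eq:sandwich}
(u'v)^2\,\theta(B-\rho I,v)\le u'\Delta(B,Z)u\le(u'v)^2\,\theta(B+\rho I,v).
\end{equation}
As $\Delta$ is even in $Z$, we may take the plus sign. Let $H$ be the matrix absolute value of $Z-vv'$, so that $Hu=0$ and $H<\rho I$. By \eqref{eq:basic},
\[
\Delta(B-H,vv')-H\le\Delta(B,Z)\le\Delta(B+H,vv')+H.
\]
Evaluate at $u$ and apply \eqref{eq:mono}.

\subsubsection{Use of the conservation law}

Fix a point of $\Omega$ and a compact convex neighborhood of it in $\Omega$, on which $\|G^{-1}\|\le c_0$. Let $\epsilon\downarrow0$. All $O$-terms are uniform over unit vectors and over $B$ in a neighborhood of the point, which is shrunk finitely many times. Put $\rho=5c_0\epsilon$ and $B^\pm=B\pm2\rho I$. With $G=G(B)$, a unit vector $e$, and $S\in\Sym(p)$ with $\|S\|\le1$, define
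\begin{align*}
v_B&=\sqrt\epsilon\,G^{-1/2}e, & \Theta(B,e)&=\theta(B,v_B),\\
Z&=\epsilon\,G^{-1/2}SG^{-1/2}, & F(B,S)&=\epsilon^{-1}G^{1/2}\Delta(B,Z)G^{1/2}.
\end{align*}

Suppose that $Se=\pm e$. Then \eqref{eq:sandwich}, with $u=G^{1/2}e$, places $e'F(B,S)e$ between $\theta(B-\rho I,v_B)$ and $\theta(B+\rho I,v_B)$. Since $|v_{B^\pm}-v_B|=O(\epsilon)|v_B|$, \eqref{eq:move} gives
\begin{equation}
\label{eq:A}
\Theta(B^-,e)-O(\epsilon^2)\le e'F(B,S)e\le\Theta(B^+,e)+O(\epsilon^2).
\end{equation}

Now let $e_1,e_2,e_3$ be any orthonormal vectors and $S_{jk}=e_je_j'-e_ke_k'$. The remark after \eqref{eq:basic} shows that $\pm F(B,S_{12})\le e_1e_1'+e_2e_2'$. So $F(B,S_{12})$ has norm at most one and annihilates the vectors orthogonal to $e_1$ and $e_2$. Add \eqref{eq:A} for $e_1$ and $e_2$, and read the result with $B^\pm$ in place of $B$:
\begin{equation}
\label{eq:B}
\tr F(B^-,S_{12})-O(\epsilon^2)\le\Theta(B,e_1)+\Theta(B,e_2)\le\tr F(B^+,S_{12})+O(\epsilon^2).
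\end{equation}

The two traces are determined by conservation. Define the quadratic form
\[
q_B(S)=\tfrac12D^2s(B)\big(G^{-1/2}SG^{-1/2},G^{-1/2}SG^{-1/2}\big).
\]
For $S=S_{12}$ we have $\tr(GZ)=0$, so $s(B\pm Z)=s(B)+\epsilon^2q_B(S_{12})+O(\epsilon^3)$. The value $s(B+\Delta(B,Z))$ lies between these two numbers. Indeed, adding $O(\epsilon^3)I$ to the matrix with the smaller value of $s$ makes the two values equal and does not decrease the average, and $s$ is increasing near $B$. Conservation then gives the upper bound, and lowering the other matrix gives the lower bound. Expanding $s(B+\Delta)=s(B)+\tr(G\Delta)+O(\|\Delta\|^2)$, we obtain
\begin{equation}
\label{eq:C}
\tr F(B,S_{12})=\epsilon\,q_B(S_{12})+O(\epsilon^2)+O\big(\epsilon\|F(B,S_{12})\|^2\big).
\end{equation}

We use \eqref{eq:C} twice. Since $\|F(B,S_{12})\|\le1$, \eqref{eq:B} and \eqref{eq:C} first give $\Theta(B,e_1)+\Theta(B,e_2)=O(\epsilon)$. The same holds for the other two pairs among $e_1,e_2,e_3$, so $\Theta(B,e_1)=O(\epsilon)$. Every small nonzero vector is a $v_B$ for some $\epsilon$ and $e$, and hence $\theta(B,v)=O(|v|^2)$. For $x=e_1$, $e_2$ or $2e_1+e_2$, apply \eqref{eq:sandwich} with
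\[
u=G^{1/2}x,\qquad v=\big(\epsilon/|x'S_{12}x|\big)^{1/2}G^{-1/2}S_{12}x.
\]
It shows that $x'F(B,S_{12})x=O(\epsilon)$. These three values determine $F(B,S_{12})$, which is therefore $O(\epsilon)$.

The last term of \eqref{eq:C} is now $O(\epsilon^3)$. Since $q_B$ is smooth in $B$, \eqref{eq:B} becomes
\begin{equation}
\label{eq:D}
\Theta(B,e_1)+\Theta(B,e_2)=\epsilon\,q_B(S_{12})+O(\epsilon^2).
\end{equation}
Combining the three pairs again,
\begin{equation}
\label{eq:E}
\Theta(B,e_1)=\frac\epsilon2\big\{q_B(S_{12})+q_B(S_{13})-q_B(S_{23})\big\}+O(\epsilon^2).
\end{equation}

\subsubsection{Identification of $A$}

Take $S=I$ in \eqref{eq:A}. By \eqref{eq:E}, $e'F(B,I)e/\epsilon$ and $\Theta(B,e)/\epsilon$ converge to the same limit for every unit vector $e$. Hence $F(B,I)/\epsilon$ converges to a symmetric matrix $\tilde A(B)$, and $\Theta(B,e)/\epsilon\to e'\tilde A(B)e$. By \eqref{eq:D}, the quadratic form $q_B(S)-\tr(\tilde AS^2)$ vanishes at every $S_{12}$.

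Fix any orthonormal basis $e_1,\dots,e_p$. The traceless matrices that are diagonal in it have the basis $S_{jp}$, $j<p$, and $S_{jp}-S_{kp}=S_{jk}$. By polarization the form vanishes on all of them, and so on all traceless $S$. This is \eqref{eq:pde}, with $A=G^{1/2}\tilde AG^{1/2}$.

Conversely, \eqref{eq:pde} forces $2e_1'\tilde Ae_1$ to equal the expression in braces in \eqref{eq:E}. This proves uniqueness and smoothness. Finally, the limit of $\Theta/\epsilon$ says that
\[
v'A(B)v=\lim_{t\downarrow0}t^{-2}\theta(B,tv)\qquad(v\ne0).
\]
So $A$ is monotone by \eqref{eq:mono} and continuity. \qed

\subsection{Proof of Theorem \ref{thm:level}}

\subsubsection{The integrability conditions}

Let $\mathcal L$ be a small simply connected piece of the level set around $X_0$. Its tangent vectors are the $Z$ with $\tr(GZ)=0$. All differential forms below are restricted to $\mathcal L$. Polarizing \eqref{eq:pde} shows that, for tangent $Z$, the matrix $dG(Z)-AZG-GZA$ is orthogonal to all tangent vectors, and so is a multiple of $G$. Thus
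\begin{equation}
\label{eq:dG}
dG=\Gamma G+G\Gamma'+\omega G,\qquad\Gamma=A\,dX,
\end{equation}
for a smooth scalar one-form $\omega$.

Put $P=dA-A\,dX\,A$ and $R=d\Gamma-\Gamma\wedge\Gamma=P\wedge dX$, so that
\[
R(Z_1,Z_2)=P(Z_1)Z_2-P(Z_2)Z_1.
\]
The exterior derivative of \eqref{eq:dG} is $RG+GR'+(d\omega)G=0$. At a given point, define a linear map on traceless matrices by
\[
Q(G^{1/2}ZG^{1/2})=G^{-1/2}P(Z)G^{-1/2}.
\]
With $S_j=G^{1/2}Z_jG^{1/2}$, the last identity for $R$ says that \eqref{eq:alg} equals $-d\omega(Z_1,Z_2)I$. Lemma \ref{lem:alg} gives $P(Z)=\kappa GZG$ for a smooth function $\kappa$ on $\mathcal L$. Then \eqref{eq:alg} vanishes, so $d\omega=0$.

Write $\omega=df$, and replace $G$ by $e^{-f}G$ and $\kappa$ by $e^{2f}\kappa$. We still have $\tr(G\,dX)=0$, and now
\begin{equation}
\label{eq:system}
dG=A\,dX\,G+G\,dX\,A,\qquad dA=A\,dX\,A+\kappa\,G\,dX\,G.
\end{equation}
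From \eqref{eq:system},
\begin{align*}
d(G\,dX\,G)&=A\,dX\wedge G\,dX\,G-G\,dX\wedge G\,dX\,A,\\
d(A\,dX\,A)&=-\kappa\,d(G\,dX\,G).
\end{align*}
Differentiating the second equation of \eqref{eq:system} therefore leaves $d\kappa\wedge dX=0$, that is, $d\kappa(Z_1)Z_2=d\kappa(Z_2)Z_1$. As $\dim\mathcal L\ge2$, $\kappa$ is constant.

\subsubsection{Integration}

Let $A_0$ and $G_0$ be the values at $X_0$, and now write $Z=X-X_0$.

Suppose that $\kappa\ne0$, and let $\mu$ be a square root of $\kappa$, real or imaginary. By \eqref{eq:system}, the matrices $N_\pm=A\pm\mu G$ satisfy $dN_\pm=N_\pm\,dX\,N_\pm$. Uniqueness for this differential equation along curves in $\mathcal L$ gives
\[
N_\pm=\{I-(A_0\pm\mu G_0)Z\}^{-1}(A_0\pm\mu G_0).
\]
Hence $d\log\det\{I-(A_0\pm\mu G_0)Z\}=-\tr(N_\pm\,dX)=-\tr(A\,dX)$ for both signs. The two determinants agree at $X_0$, so they agree on $\mathcal L$. Dividing them by $\det(I-A_0Z)$ and taking $C=|\mu|^{1/2}G_0^{1/2}$ gives (ii) if $\kappa>0$ and (iii) if $\kappa<0$.

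If $\kappa=0$, the same uniqueness gives
\[
A=(I-A_0Z)^{-1}A_0,\qquad G=(I-A_0Z)^{-1}G_0(I-ZA_0)^{-1}.
\]
Take $C=G_0^{1/2}$. Since $dW=C(I-ZA_0)^{-1}\,dX\,(I-A_0Z)^{-1}C$, we have $d\tr W=\tr(G\,dX)=0$, which gives (i).

Each of (i)--(iii) defines a smooth hypersurface near $X_0$, with linearization $\tr W=0$. Since this hypersurface contains $\mathcal L$, the two coincide near $X_0$.

\subsubsection{Occurrence of the three forms}

At $X_0=I$, the trace gives (i) with $W=X-I$, and the determinant gives (ii) with $W=(X-I)(X+I)^{-1}$. For (iii) we first construct an average near $0\in\Sym(p)$.

For small real $c$, let $z=2c-{\rm i}$ and
\[
\sigma_c(X)=\im\log\det(I-zX),\qquad z(I-zX)^{-1}=A_c(X)-{\rm i}\,G_c(X),
\]
with $A_c$ and $G_c$ real. Differentiation gives $\nabla\sigma_c=G_c$ and $D^2\sigma_c(Z,Z)=2\tr(A_cZG_cZ)$ for all $Z$. Let $s(X)$ be the unique small solution $c$ of $\sigma_c(X)=c$. It is analytic near $0$, with $\nabla s(0)=I$, and its zero set is given by $\det(I+{\rm i}X)=\det(I-{\rm i}X)$.

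For $B,Z$ near $0$, put $c=\{s(B+Z)+s(B-Z)\}/2$ and
\[
T(B+Z,B-Z)=B+Z\Psi Z,\qquad\Psi=A_c(B)+\lambda I,
\]
where the scalar $\lambda$ is chosen so that $\sigma_c(T)=\{\sigma_c(B+Z)+\sigma_c(B-Z)\}/2$. By Taylor expansion this equation reads
\[
\lambda\tr\{G_c(B)Z^2\}+r(\lambda,B,Z)=0,
\]
where $r$ is analytic and $O(\|Z\|^4)$. The ratio $r/\tr\{G_c(B)Z^2\}$, extended by zero, is $C^1$ and has zero derivative on $Z=0$. The implicit function theorem gives a $C^1$ solution $\lambda(B,Z)$, even in $Z$, that vanishes with its derivative on $Z=0$. So $T$ is symmetric and $T(B,B)=B$. If $s(B\pm Z)=c$, then $\sigma_c(T)=c$, so $T$ conserves $s$.

Move the first argument of $T$ in the direction $2H$, where $H\ge0$ and $\tr H=1$. Then $\dot B=\dot Z=H$ and
\[
\dot T=(I+Z\Psi)H(I+\Psi Z)+Z(\dot\Psi-\Psi H\Psi)Z.
\]
At $B=Z=0$ we have $\Psi=0$ and $\dot\Psi=2I-H\ge I$. By continuity and compactness of the set of such $H$, there is $\delta>0$ such that $\dot T\ge0$ whenever both arguments lie in the convex set $\{-\delta I<X<\delta I\}$. We may also assume that $\nabla s$ is PD there. So $T$ is monotone on this set, and hence takes values in it. Transferring $T$ and $s$ to $\Sym^+(p)$ by the order isomorphism $W=\delta(X-I)(X+I)^{-1}$ gives an example of (iii) at $X_0=I$. \qed

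\subsection{Proof of Theorem \ref{thm:sums}}

Existence was shown in Section \ref{sec:defs}. For necessity, let $J$ be a maximal open interval on which $\dot g\ne0$. Changing the sign of $g$ if needed, assume that $h=1/\dot g$ is positive on $J$. Proposition \ref{prop:pde} applies at every matrix with spectrum in $J$. By uniqueness, $A$ is equivariant under orthogonal conjugation, so it is diagonal at $X=\Diag(x_1,\dots,x_p)$.

Insert $Z=h(x_j)e_je_j'-h(x_k)e_ke_k'$, with $e_j$ the coordinate vectors, into \eqref{eq:pde} and \eqref{eq:hess}. This gives
\[
\{2A_{jj}h(x_j)+\dot h(x_j)\}+\{2A_{kk}h(x_k)+\dot h(x_k)\}=0\qquad(j\ne k).
\]
Since $p\ge3$, each brace vanishes. Thus $A(X)=\alpha(X)$, where $\alpha=-\dot h/(2h)$. Next insert $Z=e_1e_2'+e_2e_1'$, with $x_1=x$ and $x_2=y$. We obtain $\dot g[x,y]=\alpha(x)\dot g(y)+\alpha(y)\dot g(x)$, which is
\[
\frac{h(x)-h(y)}{x-y}=\frac{\dot h(x)+\dot h(y)}2\qquad(x\ne y\text{ in }J).
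\]
Multiply by $x-y$ and differentiate twice in $x$. The third derivative of $h$ vanishes, so $h$ is a polynomial of degree at most two on $J$. At an endpoint of $J$ inside $(0,\infty)$ we would have $\dot g=0$, so $h$ would be unbounded nearby. Therefore $J=(0,\infty)$.

Suppose that $h$ has a nonreal root $z$. Then $\alpha(x)=-\re(x-z)^{-1}$ and $\alpha[x_j,x_k]=\re(r_jr_k)$, where $r_j=(x_j-z)^{-1}$. Since $A$ is monotone, its derivative in the direction $(e_1+e_2)(e_1+e_2)'$ is positive semidefinite. By Appendix \ref{sec:deriv}, the leading $2\times2$ minor of that derivative is
\[
\re(r_1^2)\re(r_2^2)-\{\re(r_1r_2)\}^2=-\{\im(r_1\bar r_2)\}^2.
\]
This is negative when $x_1\ne x_2$, a contradiction. So all roots of $h$ are real, and none is positive. Integrating $1/h$ gives \eqref{eq:list}. \qed

\subsection{A bound on quadratic forms}

Theorems \ref{thm:flat} and \ref{thm:canonical} rest on the following lemma. Averages on $\Sym(p)$ are defined as on $\Sym^+(p)$.

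\begin{lem}
\label{lem:bound}
Let $p\ge3$. Let either $g(x)=\log x$ on $J=(0,\infty)$, or $g(x)=x$ on $J=(0,\infty)$ or $J=\R$. Let $T$ be a monotone average of $n$ symmetric matrices with spectrum in $J$ that conserves $\tr g(X)$. Then, for every unit vector $u$,
\[
g\big(u'T(X_1,\dots,X_n)u\big)\le\frac1n\sum_{i=1}^ng(u'X_iu).
\]
\end{lem}

\begin{proof}
Work in an orthonormal basis $e_1=u,e_2,\dots,e_p$. Call $x,y\in J^n$ {\em complementary} if $g(x_i)+g(y_i)$ does not depend on $i$. Every $x$ has complements whose entries are all as large as we like.

{\em Step 1.} Let $x,y$ be complementary and $j\ne k$. Consider samples
\[
X_i=\Diag(x_i,y_i)\oplus U_i,
\]
where the first block acts on the span of $e_j$ and $e_k$. If $U_i=cI$ for all $i$, then \eqref{eq:squeeze} gives $T=V(c)\oplus cI$ for a $2\times2$ matrix $V(c)$. This matrix is nondecreasing in $c$, and conservation gives $\tr g(V(c))=g(x_1)+g(y_1)$. By \eqref{eq:strict}, $V(c)=V$ does not depend on $c$. General $U_i$ lie between two multiples of $I$, so by \eqref{eq:squeeze} $T$ acts as $V$ on the span of $e_j$ and $e_k$, whatever the $U_i$.

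{\em Step 2.} Take distinct $j,k,l$, and a diagonal sample with $x$ in position $j$ and complements $y,z$ of $x$ in positions $k,l$. By Step 1, $Te_j$ lies in the span of $e_j,e_k$ and in that of $e_j,e_l$. So it is a multiple of $e_j$. For fixed $j$ and $x$, the multiplier is determined by $(k,y)$ alone and also by $(l,z)$ alone, so it depends on neither. Call it $\phi_j(x)$.

Thus $V=\Diag(\phi_j(x),\phi_k(y))$ in Step 1, and
\begin{equation}
\label{eq:compl}
g(\phi_j(x))+g(\phi_k(y))=g(x_1)+g(y_1)\qquad(j\ne k).
\end{equation}
Any two values of $j$ can be used with a common $k$, so $\phi_j=\phi$ does not depend on $j$. If $x\in J^n$ and $y$ is a complement of $x$, then monotonicity gives
\begin{equation}
\label{eq:dom}
X_i\le x_ie_je_j'+y_i(I-e_je_j')\text{ for all }i\quad\Longrightarrow\quad T_{jj}\le\phi(x).
\end{equation}
Taking $y$ large, this applies to every diagonal sample with $x$ in position $j$.

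{\em Step 3.} Let $\psi(\xi)=g(\phi(g^{-1}(\xi)))$, with $g^{-1}$ applied entrywise, and let $\one=(1,\dots,1)'$. Using the same complement twice in \eqref{eq:compl} shows that $\psi(\xi+t\one)=\psi(\xi)+t$ whenever both sides are defined. This rule extends $\psi$ to $\R^n$, and \eqref{eq:compl} then says that $\psi$ is odd.

Let $\xi^1+\xi^2+\xi^3=0$ in $\R^n$, and put $\xi^j=0$ for $j>3$. For large $c$, consider the diagonal sample with $g^{-1}(\xi^j+c\one)$ in position $j$. By conservation and \eqref{eq:dom},
\[
pc=\tr g(T)\le\sum_jg(T_{jj})\le pc+\psi(\xi^1)+\psi(\xi^2)+\psi(\xi^3).
\]
The first inequality is Hadamard's when $g=\log$, and an equality otherwise. Replacing each $\xi^j$ by $-\xi^j$ shows that the three values of $\psi$ sum to zero. So $\psi$ is additive. It is also symmetric in its $n$ arguments, and summing over the cyclic shifts of $\xi$ gives $n\psi(\xi)=\sum_i\xi_i$.

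{\em Step 4.} For an arbitrary sample and $\epsilon>0$, the hypothesis of \eqref{eq:dom} holds with $j=1$, $x_i=u'X_iu+\epsilon$ and $y$ sufficiently large. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flat}}

Only uniqueness needs proof. In the first part, Lemma \ref{lem:bound} gives $T\le\bar X$. Hence $T=\bar X$ on samples with a common trace.

Fix $t>0$ and $\delta=t/p$. For samples with $\tr X_i\ge t$ for all $i$, we prove $T=\bar X$ by induction on
\[
m=\sum_i\lceil(\tr X_i-t)/\delta\rceil.
\]
The case $m=0$ has just been treated. If $m>0$, choose $i$ with $\tr X_i>t$ and let $\eta=\min(\delta,\tr X_i-t)$. The largest eigenvalue of $X_i$ exceeds $\eta$. So $X_i-\eta ww'$ is PD for all unit vectors $w$ near a leading eigenvector. Replacing $X_i$ by this matrix lowers $m$ by one, so monotonicity and the induction hypothesis give
\[
0\le\bar X-T\le(\eta/n)\,ww'.
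\]
This holds for two nonparallel $w$, whence $T=\bar X$. Every sample is covered by some $t$.

In the second part, $\tilde T(Y_1,\dots,Y_n)=\log T(e^{Y_1},\dots,e^{Y_n})$ is a monotone average on $\Sym(p)$ that conserves the trace. So is $-\tilde T(-Y_1,\dots,-Y_n)$. Lemma \ref{lem:bound}, applied to both, gives $\tilde T=\bar Y$. \qed

\subsection{Proof of Theorem \ref{thm:canonical}}

The hypotheses pass from $T$ to its dual \eqref{eq:dual}, and to
\[
T_C(X_1,\dots,X_n)=C^{-1}T(CX_1C',\dots,CX_nC')(C')^{-1},\qquad C\in GL(p).
\]
We may therefore change coordinates by a congruence, provided that we replace $T$ by $T_C$.

\subsubsection{Diagonalizable samples}

Assume that the sample is diagonal. Let $u$ be a coordinate vector and $\gamma$ the scalar geometric mean of the $u'X_iu$. Lemma \ref{lem:bound} for $T$ and $T^*$ gives $u'Tu\le\gamma$ and $u'T^{-1}u\le1/\gamma$. By the Cauchy--Schwarz inequality, $(u'Tu)(u'T^{-1}u)\ge1$, with equality only if $u$ is an eigenvector of $T$. Hence $Tu=\gamma u$, and $T$ solves \eqref{eq:karcher}. Any two PD matrices can be diagonalized by one congruence, which completes the first part.

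\subsubsection{General samples}

Assume that $T(X_1,\dots,X_n)=I$, and let $Y_i=\log X_i$. We must show that $\bar Y=0$. By duality it is enough to show that $\bar Y\ge0$. Suppose instead that, for some unit vector $u$, the numbers $y_i=u'Y_iu$ have mean $\bar y<0$. We enlarge the sample in two ways, using a large integer $k$.

First let
\[
U_i=\exp\{-(y_i-\bar y)uu'/k\}.
\]
By the first part, the sample made of $k$ copies of each $U_i$ has average $I$. Pooling it with $X_1,\dots,X_n$ gives a sample with average $I$.

Next let $H=(\bar y/2)uu'+c(I-uu')$ and $M=\exp(H/k)$, and put
\[
V_i=M^{1/2}\big(M^{-1/2}X_iM^{-1/2}\big)^{-1/k}M^{1/2}.
\]
The sample made of $X_i$ and $k$ copies of $V_i$ can be diagonalized by a congruence, and $M$ solves \eqref{eq:karcher} for it. By the first part its average is $M$. Pooling over $i$, the sample made of $X_1,\dots,X_n$ and $k$ copies of each $V_i$ has average $M$.

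As $k\to\infty$,
\[
k(V_i-U_i)\to H-Y_i+(y_i-\bar y)uu'.
\]
The quadratic form of this limit at $u$ is $-\bar y/2>0$, so we can fix $c$ large enough that the limit is PD for every $i$. For large $k$ we then have $U_i\le V_i$, and monotonicity gives $I\le M$. But $u'Mu=\exp\{\bar y/(2k)\}<1$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:FA}}

Suppose that such an average $T$ exists. For a line $\ell$ through the origin of $\R^3$, let $X_\ell$ be $I$ plus the orthogonal projection onto $\ell$. For lines $\ell_1,\ell_2$ and $t>0$, let $Y=t^{-1}T(tX_{\ell_1},tX_{\ell_2})$. Monotonicity gives $I\le Y\le2I$, and conservation of FA gives $\tr Y^2=\frac38(\tr Y)^2$. Therefore
\[
0\le\tr\{(Y-I)(2I-Y)\}=-\tfrac38(\tr Y-4)^2.
\]
So $Y$ has eigenvalues $2,1,1$, and $Y=X_\ell$ for a line $\ell=m_t(\ell_1,\ell_2)$.

The map $m=m_1$ is symmetric and satisfies $m(\ell,\ell)=\ell$. It is also continuous. Indeed, fix $t>1$. For all $(\tilde\ell_1,\tilde\ell_2)$ near $(\ell_1,\ell_2)$ we have $X_{\tilde\ell_j}\le tX_{\ell_j}$, and hence
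\[
X_{m(\tilde\ell_1,\tilde\ell_2)}\le tX_{m_t(\ell_1,\ell_2)}.
\]
The angle $\beta$ between these two lines then satisfies $2\le t(1+\cos^2\beta)$. Thus all nearby values of $m$ are within an angle of one fixed line, and that angle tends to zero as $t\downarrow1$.

We conclude with the obstruction of \citet{Ec}. The lines form the projective plane, whose fundamental group has order two. If $\gamma$ is its generator, then
\[
\gamma=m_*(\gamma,\gamma)=m_*(\gamma,0)+m_*(0,\gamma)=2m_*(\gamma,0)=0,
\]
a contradiction. \qed

%========================================================================
\end{document}
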